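\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathbb{M}}
\def\D{\mathbb{D}}

\begin{document}

\title{The optimal variance in invariant density estimation for jump-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuously observed ergodic jump-diffusion in dimension one. Amorino and Nualart proved that the kernel estimator of its invariant density has the optimal rate, and without jumps this estimator is known to have the optimal variance too. We show that in the presence of jumps its variance is never optimal, whatever the drift, the L\'evy measure and the point of estimation. For a given jump coefficient and an unknown drift, we compute the exact local minimax constant, both when the L\'evy measure is known and when it is not. We attain these constants by correcting the kernel estimator for the delay that each jump causes to the next visit of the point. For additive jumps the corrected estimator needs no knowledge of the model, and it can reduce the variance by an arbitrarily large factor. Finally, we prove that the variance of the kernel estimator is at most the geometric mean of the optimal variances with and without jumps, and that this inequality is sharp.
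\end{abstract}

\noindent{\bf Keywords:} Asymptotic efficiency, local minimax risk, ergodic diffusion with jumps, invariant density estimation, hitting time, Poisson equation

\section{Introduction}

Diffusions with jumps are used whenever continuous fluctuations coexist with sudden shocks, the model of Kou \cite{Kou} for asset prices being a standard example. When such a process is ergodic, its long-run behaviour is summarised by the invariant density $\mu$. In this paper we study the estimation of $\mu(x)$ from a continuous record on $[0,T]$ of the stationary real-valued solution to
\begin{equation}\label{model}
X_t=X_0+\int_0^t b(X_s)ds+\int_0^t a(X_s)dB_s+\int_0^t\int_{\R_0}\gamma(X_{s-})z\,\tilde\nu(ds,dz).
\end{equation}
Here $\R_0=\R\setminus\{0\}$, $B$ is a Brownian motion, $\nu$ is an independent Poisson random measure with intensity $ds\,F(dz)$, and $\tilde\nu=\nu-ds\,F(dz)$.

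The rates of convergence for this problem are well understood. Amorino and Gloter \cite{AG} bounded the quadratic risk of the kernel estimator by $1/T$ times a power of $\log T$ that depends on the jump activity. Amorino and Nualart \cite{AN}, following the approach of Castellana and Leadbetter \cite{CL}, removed the logarithm and proved a central limit theorem. They also obtained a lower bound $c/T$, with an unspecified $c>0$, when $a$ and $\gamma$ are constant and $F$ is finite. Dexheimer, Strauch and Trottner \cite{DST} give rates for general mixing Markov processes, and higher dimensions are treated in \cite{A,AG2}.

For $F=0$ much more is known. Kutoyants \cite{K98,K04} proved that the smallest possible asymptotic variance is
\begin{equation}\label{V0}
V_0=4\mu(x)^2\int_\R\frac{({\bf 1}_{\{y>x\}}-\Phi(y))^2}{a^2(y)\mu(y)}dy,\qquad \Phi(y)=\int_{-\infty}^y\mu(s)ds,
\end{equation}
and that the kernel and local time estimators attain it. Aeckerle-Willems and Strauch \cite{AS} proved the efficiency of the kernel estimator in $\ell^\infty(\R)$. Since \cite{AN} shows that jumps leave the rate unchanged, it is natural to ask whether they also leave the kernel estimator efficient. To our knowledge this question has not been considered, and no sharp constant is known for the model with jumps.

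We show that the answer is negative for every $F\neq0$. The reason is best seen through the mean hitting time $H(y)$ of the point $x$ starting from $y$. Up to negligible terms, the error of the kernel estimator is
\begin{equation}\label{heur}
-\frac{\mu(x)}{T}\bigg(\int_0^T (aH')(X_s)dB_s+\int_0^T\!\!\int_{\R_0}\big[H(X_{s-}+\gamma(X_{s-})z)-H(X_{s-})\big]\tilde\nu(ds,dz)\bigg).
\end{equation}
The Brownian term cannot be removed, because it can be mistaken for a change of drift. The jumps, however, are visible. If $F$ is known, the whole second term can be estimated and subtracted. If $F$ is unknown, one can still use the fact that the marks $z$ do not depend on the position. Comparing each jump with the effect it would have had at a randomly chosen time removes everything except the $\mu$-average of the bracket. The gain is always strict, since a given mark pushes the process away from $x$ at one position and onto $x$ at another.

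This leads to two estimators, with asymptotic variances $V_1$ ($F$ known) and $V_2$ ($F$ unknown). We prove that these are the exact local minimax constants. If $V_K$ denotes the variance of the kernel estimator, then for all $F\neq0$
\begin{equation}\label{chain}
0<V_1\le V_2<V_K<V_0\qquad\text{and}\qquad V_K^2\le V_1V_0 .
\end{equation}
Thus, for the same $\mu$ and $a$, jumps make the problem strictly easier. The kernel estimator never collects all of this advantage, but on a logarithmic scale it collects at least half. An explicit example shows that one half cannot be improved and that $V_K/V_2$ is unbounded. All the results, including the lower bounds, allow non-constant $a$ and $\gamma$, measurable drifts, and jumps of arbitrary activity. No smoothness of $\mu$ is assumed.

Several ideas that we use come from elsewhere. Empirical estimators are efficient for a Markov chain with a completely unknown transition law \cite{GW}, and they can be improved when structure is available \cite{KSW,SW}. Our second estimator is a relative of the U-statistics by which Schick and Wefelmeyer \cite{SW} exploit independent innovations. Subtracting a martingale built from an approximate solution of the Poisson equation is a known device in simulation, where the dynamics are given \cite{HG}. The inequality $V_K\le V_0$ is of the same nature as the variance comparisons in \cite{HNW,HMW}. The integrated tail of $F$ that appears in Lemma \ref{lip} is also used to study invariant densities in \cite{BO,KMS}.

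Section \ref{S2} contains the assumptions, the estimators and the main results. In Section \ref{S3} we solve the Poisson equation with a measure as right-hand side, which replaces the heat kernel bounds of the earlier works. The theorems are proved in Section \ref{S4}.

\section{Model assumptions and main results}\label{S2}

We work under the following conditions.
\begin{enumerate}
\item[{\bf A1}] The functions $a$ and $\gamma$ are Lipschitz, bounded, and bounded below by a positive constant.
\item[{\bf A2}] The drift $b$ is measurable, $\|b\|_\infty\le c_0$, and $b(y)\sgn(y)\le-c_1$ for $|y|\ge\rho$, where $c_0,c_1,\rho>0$.
\item[{\bf A3}] $F\le\bar F$, where $\bar F$ is a measure on $\R_0$ with $\int z^2e^{\epsilon_0|z|}\bar F(dz)<\infty$ for some $\epsilon_0>0$.
\end{enumerate}
They are weaker than the assumptions of \cite{AN} for $d=1$. We fix $a$ and $\gamma$, and we write $\Theta=\Theta(c_0,c_1,\rho,\bar F)$ for the set of pairs $\theta=(b,F)$ satisfying {\bf A2} and {\bf A3}.

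For $b=0$ the coefficients of \eqref{model} are Lipschitz. As $b/a$ is bounded, Girsanov's theorem shows that \eqref{model} has a weak solution for every $\theta\in\Theta$, which is unique in law and Markov. We denote by $\P_y$ and $\E_y$ its law and expectation when $X_0=y$. Filtrations are augmented in the usual way. We show in Section \ref{S3} that there is a unique invariant law and that it has a positive Lipschitz density $\mu=\mu_\theta$. We write $\mu(g)=\int g\mu\,dy$, and $\E=\E_\theta$ refers to the stationary solution.

Fix $x\in\R$ and set
$$\tau=\inf\{t\ge0:X_t=x\},\qquad H(y)=\E_y[\tau].$$
The function $H$ is finite and locally Lipschitz by Proposition \ref{hit}. For a function $f$ we put
$$Df(y,z)=f(y+\gamma(y)z)-f(y),\qquad \bar Df(z)=\int_\R Df(y,z)\mu(y)dy.$$
The three variances are
\begin{align*}
V_1&=\mu(x)^2\int_\R a^2(y)H'(y)^2\mu(y)dy,\\
V_2&=V_1+\mu(x)^2\int_{\R_0}\bar DH(z)^2F(dz),\\
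V_K&=V_1+\mu(x)^2\int_{\R_0}\int_\R DH(y,z)^2\mu(y)dy\,F(dz).
\end{align*}

Let $K$ be a bounded function supported in $[-1,1]$ with $\int K=1$. For $h\le1$ let $K_h=h^{-1}K(\cdot/h)$ and
$$\hat\mu_{h,T}(x)=\frac1T\int_0^TK_h(x-X_t)dt.$$
We begin by writing the variance of this estimator in the form that we need.

\begin{theorem}\label{T1}
Suppose that {\bf A1}--{\bf A3} hold. Then $V_K=2\mu(x)^2\mu(H)$. If $h=h(T)\to0$, then
$$\sqrt T\big(\hat\mu_{h,T}(x)-\E[\hat\mu_{h,T}(x)]\big)\xrightarrow{\mathcal D}N(0,V_K)\quad\text{as }T\to\infty.$$
If $h=o(T^{-1/2})$, then $T\,\E[(\hat\mu_{h,T}(x)-\mu(x))^2]\to V_K$ uniformly on $\Theta$.
\end{theorem}

In particular, $V_K$ is the variance $\sigma(x,x)$ of \cite[Theorem 2]{AN} whenever that theorem applies.

We now define the new estimators. For $T$ large, let
$$k=\lceil\sqrt{\log T}\rceil,\qquad T'=T-k^4,\qquad y_j=x+\frac jk,\qquad I_j=\Big[y_j-\frac1{2k},y_j+\frac1{2k}\Big],$$
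where $|j|\le k^2$. Let $\tau_s=\inf\{t\ge0:X_{s+t}=x\}$ be the waiting time at $s$ until the next visit to $x$, and put
$$\hat H_j=\frac{\int_0^{T'}{\bf 1}_{I_j}(X_s)(\tau_s\wedge k^4)ds}{\int_0^{T'}{\bf 1}_{I_j}(X_s)ds},\qquad\text{with }\frac00=0.$$
We denote by $\hat H$ the piecewise linear interpolation of the points $(y_j,\hat H_j)$, continued by constants outside $[x-k,x+k]$.

The marks $Z_s=\Delta X_s/\gamma(X_{s-})$ are observed. For a Lipschitz function $f$, set $\hat Df(z)=T^{-1}\int_0^TDf(X_t,z)dt$ and
\begin{align*}
C_T^1(f)&=\sum_{s\le T,\ |Z_s|>1/k}Df(X_{s-},Z_s)-T\int_{|z|>1/k}\hat Df(z)F(dz),\\
C_T^2(f)&=\sum_{s\le T,\ |Z_s|>1/k}\big(Df(X_{s-},Z_s)-\hat Df(Z_s)\big).
\end{align*}
Taking any $h=o(T^{-1/2})$, we define
$$\tilde\mu^i_T(x)=\hat\mu_{h,T}(x)\Big(1+\frac{C_T^i(\hat H)}{T}\Big),\qquad i=1,2.$$
Neither estimator uses $a$, $b$ or the constants defining $\Theta$, and the second one does not use $F$. If $\gamma$ is constant, it can be absorbed in $F$, and then $\tilde\mu_T^2(x)$ is computed from the path alone.

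\begin{theorem}\label{T2}
Suppose that {\bf A1}--{\bf A3} hold and let $i\in\{1,2\}$. As $T\to\infty$,
$$\sqrt T\big(\tilde\mu^i_T(x)-\mu(x)\big)\xrightarrow{\mathcal D}N(0,V_i)$$
and
$$\sup_{\theta\in\Theta}\Big|T\,\E_\theta\big[(\tilde\mu_T^i(x)-\mu_\theta(x))^2\big]-V_i(\theta)\Big|\to0.$$
\end{theorem}

We turn to lower bounds. For $\theta=(b,F)\in\Theta$ and $0<\delta\le\frac12\min(1,c_1)$, let
$$\mathcal U^2_\delta=\big\{(b+\varphi,(1+\psi)F):\ \|\varphi\|_\infty+\Lip(\varphi)\le\delta,\ \|\psi\|_\infty\le\delta\big\},$$
and let $\mathcal U^1_\delta$ be the subset where $\psi=0$. Both sets lie in $\Theta(c_0+1,c_1/2,\rho,2\bar F)$. The local minimax risks are
$$\mathcal R^i_T(\theta,\delta)=\inf_{\check\mu_T}\sup_{\vartheta\in\mathcal U^i_\delta}\E_\vartheta\big[(\check\mu_T-\mu_\vartheta(x))^2\big],$$
where $\check\mu_T$ ranges over all measurable functions of $(X_t)_{t\le T}$.

\begin{theorem}\label{T3}
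Suppose that {\bf A1}--{\bf A3} hold and let $i\in\{1,2\}$. Then
$$\liminf_{T\to\infty}T\,\mathcal R_T^i(\theta,\delta)\ge V_i(\theta)\ \text{ for every }\delta,\qquad \lim_{\delta\to0}\limsup_{T\to\infty}T\,\mathcal R_T^i(\theta,\delta)=V_i(\theta).$$
\end{theorem}

If $F=0$, then $V_1=V_2=V_K$, and we recover the efficiency of the kernel estimator. Our last theorem shows that this is the only such case. In its statement, $V_0\in(0,\infty]$ is given by \eqref{V0} with the density $\mu$ of the jump-diffusion. It is Kutoyants' constant for the continuous diffusion that has the same $\mu$ and the same $a$.

\begin{theorem}\label{T4}
\begin{enumerate}
\item[\textnormal{(i)}] Suppose that {\bf A1}--{\bf A3} hold and $F\neq0$. Then \eqref{chain} holds at every $x\in\R$. If the support of $F$ is unbounded, then moreover $V_1<V_2$.
\item[\textnormal{(ii)}] Let $q>1$, $a=\gamma=1$, $b=-\sgn$, $x=0$ and $F(dz)=\frac14(q-1)\eta^3e^{-\eta|z|}dz$. Then
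$$\mu(0)^{-2}\,(V_1,V_2,V_K,V_0)\longrightarrow(1,1,q,q^2)\quad\text{as }\eta\to\infty.$$
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
By Lemma \ref{cont}, replacing $-\sgn$ by a close Lipschitz approximation changes $V_1$, $V_2$ and $V_K$ arbitrarily little. Hence $V_K/V_2$ is already unbounded in the model used for the lower bounds of \cite{AN}, with Lipschitz drift, constant $a$ and $\gamma$, and finite intensity.
\end{remark}

\begin{remark}\normalfont
The lower bounds treat $a$ as known and the estimators do not use it, so the constants are the same when $a$ is unknown. The function $\gamma$ has to be known, up to a constant factor when $F$ is unknown. We do not treat an unknown non-constant $\gamma$.
\end{remark}

\section{Preliminary results}\label{S3}

Assumptions {\bf A1}--{\bf A3} are in force from now on. The letters $c$ and $C$ denote positive constants that may vary, and that never depend on $\theta\in\Theta$, $h$ or $T$. We write $\bar\gamma=\|\gamma\|_\infty$ and $v(\eta)=\int_{|z|\le\eta}z^2\bar F(dz)$, so that $v(\eta)\to0$ as $\eta\to0$.

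The generator of $X$ is
$$Lf=\tfrac12a^2f''+bf'+Jf,\qquad Jf(y)=\int_{\R_0}\big(Df(y,z)-\gamma(y)zf'(y)\big)F(dz).$$
Let $W_\sigma(y)=\cosh(\sigma y)$ with $0<\sigma\bar\gamma\le\epsilon_0$. Taylor's formula gives $LW_\sigma\le\sigma b\sinh(\sigma y)+C\sigma^2W_\sigma$, with $C$ independent of $\sigma$. By {\bf A2}, every sufficiently small $\epsilon\le\epsilon_0/(6\bar\gamma)$ therefore satisfies
\begin{equation}\label{lyap}
LW_\sigma\le-cW_\sigma+C,\qquad\sigma\in\{\epsilon,6\epsilon\}.
\end{equation}
We fix such an $\epsilon$ and put $w(y)=e^{\epsilon|y|}$. It\^o's formula, localisation and \eqref{lyap} yield
\begin{equation}\label{mom6}
\E_y[w(X_t)^6]\le C\big(1+e^{-ct}w(y)^6\big).
\end{equation}

Let $\M$ be the Banach space of signed Radon measures $m$ on $\R$ with
$$\|m\|=\sup_{y\in\R}\frac{|m|([y,y+1])}{w(y)}<\infty.$$
A function $g$ is identified with $g(y)dy$, and $\|\cdot\|_1$ is the total variation norm. A translation by $t$ multiplies $\|m\|$ by at most $w(t)$, so
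\begin{equation}\label{conv}
\|g*m\|\le\|m\|\int_\R|g|w\,dy.
\end{equation}
Let $\D$ be the space of continuous $f$ with $\|f\|_\D=\|f\|+\|f'\|+\|f''\|<\infty$, the derivatives being distributional. For $f\in\D$ we take $f'$ left-continuous. Then
\begin{equation}\label{point}
|f|+|f'|\le C\|f\|_\D\,w,\qquad|Df(y,z)|\le C\|f\|_\D\,w(y)\,|z|e^{\epsilon\bar\gamma|z|}.
\end{equation}

Finally, let $\ell_t(y)$ be the semimartingale local time of $X$ at $y$ divided by $a^2(y)$. It is continuous in $t$, the measure $d\ell_t(y)$ is carried by $\{t:X_{t-}=X_t=y\}$, and $\int g(y)\ell_t(y)dy=\int_0^tg(X_s)ds$; see \cite[Section IV.7]{P}.

\begin{lemma}\label{ito}
For $f\in\D$ and $\eta\in(0,1]$,
\begin{equation}\label{interp}
\|Jf\|\le Cv(\eta)\|f''\|+C\eta^{-1}\|f'\|.
\end{equation}
The bound remains true with absolute values inside the integral defining $J$, and also with $\|\cdot\|_1$ in place of $\|\cdot\|$. Moreover,
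\begin{equation}\label{itof}
f(X_t)-f(X_0)=M_t(f)+\int_\R\ell_t(y)\,Lf(dy),
\end{equation}
where
$$M_t(f)=\int_0^t(af')(X_s)dB_s+\int_0^t\int_{\R_0}Df(X_{s-},z)\tilde\nu(ds,dz)$$
is a square integrable martingale under each $\P_y$.
\end{lemma}

\begin{proof}
With $r=\bar\gamma|z|$, the quantity $|Df(y,z)-\gamma(y)zf'(y)|$ is bounded by each of
$$r\,({\bf 1}_{[-r,r]}*|f''|)(y)\qquad\text{and}\qquad({\bf 1}_{[-r,r]}*|f'|)(y)+r|f'(y)|.$$
By \eqref{conv}, their norms are at most $2r^2w(r)\|f''\|$ and $3rw(r)\|f'\|$. We integrate the first over $|z|\le\eta$ and the second over $|z|>\eta$ to get \eqref{interp}. The argument for $\|\cdot\|_1$ is the same.

As $f$ is a difference of convex functions, the Meyer--It\^o formula \cite[Theorem IV.70]{P} applies. Its sum over the jumps can be compensated. Indeed, $\int|Df-\gamma zf'|F(dz)$ is locally integrable in $y$, the function $\ell_t$ has compact support, and $\ell_t(y)$ has expectation bounded in $y$ by Tanaka's formula. This gives \eqref{itof}. The last claim follows from \eqref{mom6} and \eqref{point}.
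\end{proof}

The next proposition is our main tool.

\begin{proposition}\label{poisson}
The process $X$ has a unique invariant law. It has a density with $e^{-C(1+|y|)}\le\mu(y)\le C$ and $\mu(w^6)\le C$. There are linear maps $U:\M\to\D$ and $\Lambda:\M\to\R$ such that:
\begin{enumerate}
\item[\textnormal{(a)}] $LUm=\Lambda(m)-m$ and $\|Um\|_\D+|\Lambda(m)|\le C\|m\|$;
\item[\textnormal{(b)}] $\Lambda(g)=\mu(g)$ for every function $g=O(w)$, and $U1=0$;
\item[\textnormal{(c)}] for $f\in\D$, we have $\Lambda(Lf)=0$, and $f+ULf$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
{\it Step 1} We construct a resolvent. Write $2a^{-2}Lf=f''+Qf$, where $Qf=2a^{-2}(bf'+Jf)$. For $\lambda\ge2\epsilon$ let $Gm=(2\lambda)^{-1}e^{-\lambda|\cdot|}*m$. By \eqref{conv},
$$\|Gm\|\le2\lambda^{-2}\|m\|,\qquad\|(Gm)'\|\le2\lambda^{-1}\|m\|,\qquad\|(Gm)''\|\le3\|m\|,$$
and the same bounds hold for $\|\cdot\|_1$. No nonzero combination of $e^{\pm\lambda y}$ is $O(w)$, so $G$ is the inverse of $\lambda^2-\partial^2:\D\to\M$. Using \eqref{interp} with $\eta$ small and then taking $\lambda$ large, we fix $\lambda$ so that $QG$ has operator norm at most $\frac15$ for both norms. Then
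$$R=G\sum_{n\ge0}(QG)^n$$
is the inverse of $\lambda^2-2a^{-2}L:\D\to\M$, and $\|Rm\|_\D\le C\|m\|$.

Let $A_t=\frac{\lambda^2}2\int_0^ta^2(X_s)ds$. For a function $g=O(w)$, we apply \eqref{itof} and the product rule to $e^{-A_t}Rg(X_t)$, and let $t\to\infty$ using \eqref{mom6}. We obtain
$$Pg(y):=\lambda^2Rg(y)=\E_y\int_0^\infty g(X_s)e^{-A_s}dA_s,$$
so $P$ is a Markov kernel.

\vskip5pt
{\it Step 2} We show that $P$ is geometrically ergodic. The same computation for $e^{-A_t}W_\epsilon(X_t)$, together with \eqref{lyap}, gives $PW_\epsilon\le(1-c)W_\epsilon+C$. For bounded integrable $g$, the series defining $R$ gives $\|Rg-Gg\|_\infty\le\|g\|_1/(8\lambda)$. Since $e^{-1}>\frac14$, it follows that
\begin{equation}\label{minor}
c\,{\bf 1}_{\{|s-y|\le1/\lambda\}}ds\le P(y,ds)\le C\,ds.
\end{equation}

We use Harris' theorem in the form of \cite{HM}. Suppose that a Markov kernel $\Pi$ satisfies $\Pi W\le\beta W+C_1$ with $W\ge1$ and $\beta<1$. Suppose also that, on a set $\{W\le C_2\}$ with $C_2>2C_1/(1-\beta)$, all the $\Pi(y,\cdot)$ dominate a common measure of mass $\beta'>0$. Then $\Pi$ has a unique invariant law $\pi$, and $|\Pi^ng-\pi(g)|\le Ce^{-cn}W$ for $|g|\le W$, with constants depending only on $\beta,\beta',C_1,C_2$.

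All the powers of $P$ satisfy the first condition for $W=W_\epsilon$ with the same constants. By \eqref{minor}, a fixed large power satisfies the second one. Hence $P$ has a unique invariant law $\pi$, with $\pi(w)\le C$ and
\begin{equation}\label{harris}
|P^ng-\pi(g)|\le Ce^{-cn}w\qquad\text{for }|g|\le w.
\end{equation}
By \eqref{minor}, $\pi$ has a density satisfying $c\,\pi([y-1/\lambda,y+1/\lambda])\le\pi(y)\le C$. As $\pi(w)\le C$, some interval of length $1/(2\lambda)$ within distance $C$ of the origin has mass at least $c$. Moving from one such interval to the adjacent one, we get $\pi(y)\ge e^{-C(1+|y|)}$.

\vskip5pt
{\it Step 3} We solve the Poisson equation. Define
$$\mu=\frac{a^{-2}\pi}{\pi(a^{-2})},\qquad\Lambda(m)=\frac{\lambda^2\pi(R(a^{-2}m))}{\pi(a^{-2})},\qquad Um=\sum_{n\ge0}P^nf_0,$$
where $f_0=R\big(2a^{-2}(m-\Lambda(m))\big)$. The identity $\pi P=\pi$ gives (b), and it follows that $\pi(f_0)=0$. By \eqref{point} and \eqref{harris}, the series converges and $|Um|\le C\|m\|w$. Since $Um=f_0+\lambda^2RUm$, we get $\|Um\|_\D\le C\|m\|$. Applying $\lambda^2-2a^{-2}L$ to this identity gives (a). For $f\in\D$ we have $R(2a^{-2}Lf)=Pf-f$. Hence $\Lambda(Lf)=0$ and $ULf=\pi(f)-f$, which is (c).

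For bounded $g$, \eqref{itof} with $f=Ug$ and \eqref{mom6} show that
$$\frac1t\int_0^t\E_y[g(X_s)]ds\to\mu(g)\qquad\text{for every }y.$$
Applying this to $g$ and to $y\mapsto\E_y[g(X_r)]$ shows that $\mu$ is invariant. Integrating it against any invariant law shows uniqueness. Taking $g=w^6\wedge n$ gives $\mu(w^6)\le C$.
\end{proof}

\begin{lemma}\label{lip}
The invariant density has a version with $\Lip(\mu)\le C$ and $\mu\le Cw^{-3}$.
\end{lemma}

\begin{proof}
Let $g\in C_c^\infty(\R)$ and let $f$ be a primitive of $g$. Then $f\in\D$ and $Lf$ is bounded, so $\pi(2a^{-2}Lf)=0$ by (b) and (c).

Take $\eta\le1$ with $\eta\Lip(\gamma)\le\frac12$, and set
$$\kappa(r)=\int_{|z|\le\eta,\ z/r>1}|z-r|\,F(dz),\qquad Sg(y)=\omega(y)\int_\R\kappa(r)g(y+\gamma(y)r)dr,$$
where $\omega=2\gamma^2/a^2$. For each $z$, the function equal to $r|z-r|$ between $0$ and $z$, and to zero elsewhere, is Lipschitz with total variation $z^2/2$. Hence $r\kappa(r)$ is absolutely continuous, and $\|\kappa\|_1+\|(r\kappa)'\|_1\le v(\eta)$. For $|r|\le\eta$ the map $y\mapsto y+\gamma(y)r$ has derivative in $[\frac12,\frac32]$. Therefore $S$ has norm at most $Cv(\eta)$ on $L^1$ and on $W^{1,1}$. We fix $\eta$ so that both norms are at most $\frac12$.

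Differentiating in $y$ and integrating by parts in $r$, we find
\begin{align*}
(Sg)'(y)={}&\omega\int\kappa(r)g'(y+\gamma r)dr\\
&+\omega'\int\kappa(r)g(y+\gamma r)dr-\frac{\omega\gamma'}{\gamma}\int(r\kappa)'(r)\,g(y+\gamma r)dr.
\end{align*}
By Taylor's formula, the first term is the contribution of $\{|z|\le\eta\}$ to $2a^{-2}Jf$. The other two terms have $L^1$ norm at most $C\|g\|_1$. So do $2a^{-2}bg$ and, by the proof of Lemma \ref{ito}, the contribution of $\{|z|>\eta\}$. As $\pi$ is bounded, we conclude that
$$\Big|\int_\R(g+Sg)'\pi\,dy\Big|\le C\|g\|_1\le2C\|g+Sg\|_1.$$
This extends by density to $g\in W^{1,1}$, and $I+S$ maps $W^{1,1}$ onto itself. Thus $\|\pi'\|_\infty\le C$, and $\Lip(\mu)\le C$. Finally, since $\mu$ is bounded and Lipschitz, $\mu(y)^2\le C\int_y^{y+1}\mu\le Cw(y)^{-6}$.
\end{proof}

We record some consequences for the stationary process. For locally absolutely continuous $f$, put $|f|_*^2=\int f'^2w^{-3}dy$. With $r=\bar\gamma|z|$ we have $Df(y,z)^2\le r\int_{y-r}^{y+r}f'^2$. Lemma \ref{lip} then gives
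\begin{equation}\label{energy}
\int_\R Df(y,z)^2\mu(y)dy\le Cz^2e^{\epsilon_0|z|}|f|_*^2,\qquad\E[M_T(f)^2]\le CT|f|_*^2.
\end{equation}
For $f\in\D$, \eqref{point} gives $|f|_*^2\le C\|f\|_\D\|f'\|$.

Next consider a martingale $N_T=\int_0^T\phi(X_s)dB_s+\int_0^T\int\chi(X_{s-},z)\tilde\nu(ds,dz)$. The Burkholder and Kunita inequalities \cite[Section 4.4]{Ap} state that
\begin{equation}\label{kunita}
\E[N_T^4]\le C\,\E[\langle N\rangle_T^2]+CT\iint\chi(y,z)^4\mu(y)dy\,F(dz).
\end{equation}
By \eqref{point}, this yields $\|M_T(f)\|_{L^4}\le C\sqrt T\|f\|_\D$ for $T\ge1$. Taking $f=Ug$ in \eqref{itof}, we obtain for bounded $g$ and $T\ge1$
\begin{equation}\label{mom}
\Big\|\int_0^T(g(X_t)-\mu(g))dt\Big\|_{L^4}\le C\sqrt T\,\|g\|\le C\sqrt T\min(\|g\|_\infty,\|g\|_1).
\end{equation}
By truncation, the law of large numbers holds for every $g\in L^1(\mu)$. If $\phi\in L^2(\mu)$ and $\chi\in L^2(\mu\otimes F)$, then Lindeberg's condition holds by stationarity, and the martingale central limit theorem \cite[Section VIII.3]{JS} gives
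\begin{equation}\label{clt}
N_T/\sqrt T\xrightarrow{\mathcal D}N(0,\E[N_1^2]).
\end{equation}

We can now identify the solution of the Poisson equation for a Dirac mass.

\begin{proposition}\label{hit}
We have $\Lambda(\delta_x)=\mu(x)$, and $U\delta_x+\mu(x)H$ is constant. In particular,
\begin{equation}\label{LH}
\|H\|_\D\le C,\qquad LH=\frac{\delta_x}{\mu(x)}-1.
\end{equation}
Moreover, for all $t>0$,
\begin{equation}\label{trunc}
0\le H(y)-\E_y[\tau\wedge t]\le Cw(y)^{3/2}t^{-1/2},
\end{equation}
and
\begin{equation}\label{smallh}
\lim_{h\to0}\sup_{\theta\in\Theta}\big|U(K_h(x-\cdot))+\mu(x)H\big|_*=0.
\end{equation}
\end{proposition}

\begin{proof}
Let $m_h=K_h(x-\cdot)-\delta_x$ and $f_h=G(2a^{-2}m_h)$. The functions $f_h$ do not depend on $\theta$ and are bounded in $\D$. They tend to zero in $W^{1,1}$, by the continuity of $a$ and of translations in $W^{1,1}$. We have
$$Lf_h=r_h-m_h,\qquad r_h=\tfrac12a^2(\lambda^2f_h+Qf_h).$$
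Letting $h\to0$ and then $\eta\to0$ in \eqref{interp} shows that $\|r_h\|\to0$ uniformly on $\Theta$. By Proposition \ref{poisson}(c), $\Lambda(m_h)=\Lambda(r_h)$, and $Um_h-Ur_h-f_h$ is constant. Hence $\Lambda(m_h)\to0$ and $|Um_h|_*\to0$, uniformly on $\Theta$. Since $\mu$ is continuous, $\Lambda(\delta_x)=\mu(x)$.

Let $f=(U\delta_x(x)-U\delta_x)/\mu(x)$. It satisfies \eqref{LH} and $f(x)=0$. We stop \eqref{itof} at $\tau\wedge t$. The local time at $x$ vanishes up to time $\tau$, and $X_\tau=x$ when $\tau<\infty$, so
$$f(y)=\E_y[\tau\wedge t]+\E_y[f(X_t){\bf 1}_{\{\tau>t\}}].$$
By \eqref{mom6}, the last term is at most $Cw(y)\P_y(\tau>t)^{1/2}$ in absolute value. This first gives $\E_y[\tau]\le Cw(y)$. Markov's inequality then gives $f=H$ and \eqref{trunc}. Now \eqref{smallh} is the statement $|Um_h|_*\to0$.
\end{proof}

\begin{lemma}\label{cont}
Let $\theta=(b,F)$ and $\theta_n=(b_n,(1+\psi_n)F)$ belong to $\Theta$, and suppose that $\sup_y\int_y^{y+1}|b_n-b|+\|\psi_n\|_\infty\to0$. Then $\mu_{\theta_n}\to\mu_\theta$ pointwise, and $V_i(\theta_n)\to V_i(\theta)$ for $i\in\{1,2,K\}$.
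\end{lemma}

\begin{proof}
We index by $n$ the objects associated with $\theta_n$. By \eqref{point} and Lemma \ref{ito}, $r_n=(L_n-L)H$ tends to zero in $\M$. We apply $\Lambda_n$ and $U_n$ to the identity $L_nH=\delta_x/\mu(x)-1+r_n$. This gives
\begin{equation}\label{pert}
\frac{\mu_n(x)}{\mu(x)}=1-\Lambda_n(r_n),\qquad H=\frac{\mu_n(x)}{\mu(x)}H_n-U_nr_n+\text{constant}.
\end{equation}
Hence $\mu_n(x)\to\mu(x)$, and $x$ is arbitrary. As $H_n(x)=H(x)=0$, we also get $\|H_n-H\|_\D\to0$. The variances converge by dominated convergence, using \eqref{point} and $\mu_n\le Cw^{-3}$.
\end{proof}

The lower bound rests on the H\'ajek--Le Cam theorem, which we use in the following form.

\begin{theorem}[{\cite[Theorem 3.11.5]{VW}}]\label{hajek}
For each $T$, let $(\mathbb Q_{T,s})_{s\in\R}$ be probability measures on a common space. Suppose that, for some $I>0$ and every $s$, under $\mathbb Q_{T,0}$,
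$$\log\frac{d\mathbb Q_{T,s}}{d\mathbb Q_{T,0}}=s\Delta_T-\frac{s^2I}2+o_\P(1),\qquad\Delta_T\xrightarrow{\mathcal D}N(0,I).$$
Let $p_T(s)$ be real numbers with $\sqrt T(p_T(s)-p_T(0))\to s\dot p$. Then any estimators $\check p_T$ satisfy
$$\sup_{\mathcal S\subset\R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{s\in\mathcal S}\ T\int(\check p_T-p_T(s))^2d\mathbb Q_{T,s}\ge\frac{\dot p^2}{I}.$$
\end{theorem}

\section{Proof of the main results}\label{S4}

In this section $o_{L^2}(1)$ denotes a random variable whose $L^2$ norm tends to zero uniformly on $\Theta$ as $T\to\infty$. Bounds of the form $T^{\beta+o(1)}$ are also uniform on $\Theta$.

\subsection{Proof of Theorem \ref{T1}}

We apply \eqref{itof} to $f=U(K_h(x-\cdot))$, for which $\|f\|_\D\le C$. It gives
$$T\big(\hat\mu_{h,T}(x)-\E[\hat\mu_{h,T}(x)]\big)=M_T(f)+f(X_0)-f(X_T).$$
By \eqref{energy} and \eqref{smallh}, we obtain the precise form of \eqref{heur}:
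\begin{equation}\label{expK}
\sqrt T\big(\hat\mu_{h,T}(x)-\E[\hat\mu_{h,T}(x)]\big)=-\frac{\mu(x)}{\sqrt T}M_T(H)+o_{L^2}(1).
\end{equation}
The leading term has variance exactly $V_K\le C$, and it is asymptotically normal by \eqref{clt}. The bias is at most $Ch$ by Lemma \ref{lip}. This proves both convergence statements.

It remains to compute $V_K$. By \eqref{itof} and \eqref{LH}, the process $Y=H(X)$ satisfies $dY_t=dM_t(H)+d\ell_t(x)/\mu(x)-dt$. Since $H(x)=0$, we have $\int Y_{t-}d\ell_t(x)=0$. Therefore
$$Y_1^2-Y_0^2=2\int_0^1Y_{t-}dM_t(H)-2\int_0^1Y_tdt+[M(H)]_1.$$
The stochastic integral is centred because $\mu(w^4)<\infty$. Taking stationary expectations gives $\E[M_1(H)^2]=2\mu(H)$, that is, $V_K=2\mu(x)^2\mu(H)$. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $e_j$, $|j|\le k^2$, be the interpolation of the values ${\bf 1}_{\{l=j\}}$ at the nodes $y_l$. Thus $\hat H=\sum_j\hat H_je_j$, with $\Lip(e_j)\le k$ and $0\le\hat H_j\le k^4$. The following result is proved in Section \ref{S45}.

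\begin{proposition}\label{pilot}
There are deterministic numbers $\bar H_j$, depending on $\theta$ and $T$, such that
$$\max_j\|\hat H_j-\bar H_j\|_{L^4}\le T^{-1/4+o(1)}$$
and such that $\bar H=\sum_j\bar H_je_j$ satisfies $\sup_{\theta\in\Theta}|\bar H-H|_*\to0$.
\end{proposition}

{\it Step 1} We first study $C_T^i(f)$ for a deterministic Lipschitz function $f$. Put $D^1f=Df$ and $D^2f=Df-\bar Df$, and define
\begin{align*}
N_T^i(f)&=\int_0^T\int_{|z|>1/k}D^if(X_{s-},z)\tilde\nu(ds,dz),\\
\Xi_T(f)&=\int_{|z|>1/k}\big(\hat Df(z)-\bar Df(z)\big)\tilde\nu([0,T],dz).
\end{align*}
Both integrals are defined path by path. Expanding $\tilde\nu$, we see that
$$C_T^1(f)=N_T^1(f),\qquad C_T^2(f)=N_T^2(f)-\Xi_T(f).$$
By \eqref{energy} and \eqref{kunita},
\begin{equation}\label{Nb}
\|N_T^i(f)\|_{L^2}\le C\sqrt T|f|_*,\qquad\|N_T^i(f)\|_{L^4}\le C\sqrt T\Lip(f).
\end{equation}
The first bound requires only that $|f|_*$ be finite.

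To bound $\Xi_T(f)$, let $g_r(y)=\gamma(y)f'(y+\gamma(y)r)$ and
$$\xi(r)=\frac1T\int_0^T\big(g_r(X_t)-\mu(g_r)\big)dt,\qquad\zeta(r)=\tilde\nu\big([0,T]\times\{z:z/r>1,\ |z|>1/k\}\big).$$
Then $\hat Df(z)-\bar Df(z)=\int_0^z\xi(r)dr$, and Fubini's theorem gives
$$|\Xi_T(f)|\le\int_\R|\xi(r)||\zeta(r)|dr.$$
We have $|\xi(r)|\le C\Lip(f)$, and $\|\xi(r)\|_{L^4}\le C\Lip(f)/\sqrt T$ by \eqref{mom}. The variable $\zeta(r)$ is a centred Poisson variable with parameter at most $CTk^2e^{-\epsilon_0|r|}$. Hence $\|\zeta(r)\|_{L^4}\le Ck\sqrt Te^{-\epsilon_0|r|/4}$. The inequalities of Minkowski and H\"older now yield
\begin{equation}\label{Xb}
\|\Xi_T(f)\|_{L^2}\le Ck\Lip(f),\qquad\|\Xi_T(f)\|_{L^4}\le Ck\sqrt T\Lip(f).
\end{equation}

\vskip5pt
{\it Step 2} We next substitute $\hat H$ for $f$. By linearity,
$$C_T^i(\hat H)=N_T^i(\bar H)+\sum_j(\hat H_j-\bar H_j)N_T^i(e_j)-{\bf 1}_{\{i=2\}}\sum_j\hat H_j\Xi_T(e_j).$$
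Every power of $k$ is $T^{o(1)}$. By Proposition \ref{pilot}, \eqref{Nb} and H\"older's inequality, the first sum has $L^2$ norm at most $T^{1/4+o(1)}$. By \eqref{Xb}, the second has $L^2$ norm at most $T^{o(1)}$. Moreover, $N_T^i(\bar H-H)/\sqrt T=o_{L^2}(1)$ by \eqref{Nb}. Finally, by \eqref{energy}, adding the jumps with $|z|\le1/k$ to $N_T^i(H)$ changes it by a term with second moment at most $CTv(1/k)$. Therefore
\begin{equation}\label{expC}
\frac{C_T^i(\hat H)}{\sqrt T}=\frac1{\sqrt T}\int_0^T\int_{\R_0}D^iH(X_{s-},z)\tilde\nu(ds,dz)+o_{L^2}(1).
\end{equation}

\vskip5pt
{\it Step 3} The $L^4$ bounds in \eqref{Nb} and \eqref{Xb}, applied to the $e_j$, give $\|C_T^i(\hat H)\|_{L^4}\le T^{1/2+o(1)}$. By \eqref{mom} and the bias bound, $\|\hat\mu_{h,T}(x)-\mu(x)\|_{L^4}\le C/\sqrt T$. Hence
$$\sqrt T\big(\tilde\mu_T^i(x)-\mu(x)\big)=\sqrt T\big(\hat\mu_{h,T}(x)-\mu(x)\big)+\mu(x)\frac{C_T^i(\hat H)}{\sqrt T}+o_{L^2}(1).$$
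By \eqref{expK} and \eqref{expC}, the right-hand side equals
$$-\frac{\mu(x)}{\sqrt T}\bigg(\int_0^T(aH')(X_s)dB_s+{\bf 1}_{\{i=2\}}\int_0^T\int_{\R_0}\bar DH(z)\tilde\nu(ds,dz)\bigg)+o_{L^2}(1).$$
The leading term has variance exactly $V_i\le C$, and it is asymptotically normal by \eqref{clt}. \qed

\subsection{Proof of Theorem \ref{T3}}

We apply the preceding results to the class $\Theta(c_0+1,c_1/2,\rho,2\bar F)$. By Theorem \ref{T2},
$$\limsup_{T\to\infty}T\,\mathcal R_T^i(\theta,\delta)\le\sup_{\vartheta\in\mathcal U_\delta^i}V_i(\vartheta),$$
and the right-hand side tends to $V_i(\theta)$ as $\delta\to0$ by Lemma \ref{cont}. It remains to prove the lower bound for a fixed $\delta$.

\vskip5pt
{\it Step 1} We define a submodel and differentiate $\mu(x)$ along it. Let $\varphi\in C_c^\infty(\R)$ be nonzero. Let $\psi$ be bounded and measurable with compact support in $\R_0$, and take $\psi=0$ if $i=1$. Set
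$$b_t=b+t\varphi+t\gamma\int_{\R_0}z\psi(z)F(dz),\qquad F_t=(1+t\psi)F.$$
For small $|t|$, the pair $\theta_t=(b_t,F_t)$ belongs to $\mathcal U_\delta^i$. The last term of $b_t$ cancels the change of compensator, so the generator $L_t$ of $\theta_t$ satisfies
$$(L_t-L)H=tg,\qquad g=\varphi H'+\int_{\R_0}DH(\cdot,z)\psi(z)F(dz)=O(w).$$
The first identity in \eqref{pert} becomes $\mu_{\theta_t}(x)=\mu(x)(1-t\mu_{\theta_t}(g))$. By Lemmas \ref{lip} and \ref{cont}, $\mu_{\theta_t}(g)\to\mu(g)$ as $t\to0$. Thus $t\mapsto\mu_{\theta_t}(x)$ is differentiable at $0$, with derivative
$$\dot p=-\mu(x)\Big(\mu(\varphi H')+\int_{\R_0}\psi\,\bar DH\,dF\Big).$$

\vskip5pt
{\it Step 2} We check local asymptotic normality. On the space carrying the stationary solution for $\theta$, let
$$N_T=\int_0^T\frac\varphi a(X_u)dB_u+\int_0^T\int_{\R_0}\psi(z)\tilde\nu(du,dz),\qquad I=\mu\Big(\frac{\varphi^2}{a^2}\Big)+\int_{\R_0}\psi^2dF.$$
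Put $t=s/\sqrt T$. For $T$ large, let $\mathbb Q_{T,s}$ be the measure with density $(\mu_{\theta_t}/\mu)(X_0)\,\mathcal E(tN)_T$, where $\mathcal E$ is the stochastic exponential. The latter is a true martingale, because $\varphi/a$ and $\psi$ are bounded and $F$ is finite on the support of $\psi$.

By Girsanov's theorem, under $\mathbb Q_{T,s}$ the process $B-t\int_0^\cdot(\varphi/a)(X_u)du$ is a Brownian motion on $[0,T]$, $\nu$ has intensity $du\,F_t(dz)$, and $X_0$ has density $\mu_{\theta_t}$. By uniqueness in law, $X$ is then the stationary solution for $\theta_t$. The logarithm of the density is
$$\log\frac{\mu_{\theta_t}}\mu(X_0)+tN_T-\frac{t^2}2\int_0^T\frac{\varphi^2}{a^2}(X_u)du+\int_0^T\int_{\R_0}\big(\log(1+t\psi)-t\psi\big)d\nu.$$
The first term tends to zero by Lemma \ref{cont}. By the law of large numbers, the last two terms add up to $-s^2I/2+o_\P(1)$. By \eqref{clt}, $N_T/\sqrt T$ converges in law to $N(0,I)$.

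\vskip5pt
{\it Step 3} Theorem \ref{hajek}, with $p_T(s)=\mu_{\theta_{s/\sqrt T}}(x)$, gives
$$\liminf_{T\to\infty}T\,\mathcal R_T^i(\theta,\delta)\ge\dot p^2/I.$$
Let $\varphi\to a^2H'$ in $L^2(\mu)$ and, if $i=2$, let $\psi\to\bar DH$ in $L^2(F)$. Then $\dot p^2/I\to V_i$. \qed

\subsection{Proof of Theorem \ref{T4}}

{\it Step 1} We compare $V_1$, $V_2$ and $V_K$. We have $H(x)=0$, and $H(y)>0$ for $y\neq x$ because the paths are right-continuous. In particular, $V_1>0$. The inequality $V_1\le V_2$ is clear, and
$$V_K-V_2=\mu(x)^2\int_{\R_0}\int_\R\big(DH(y,z)-\bar DH(z)\big)^2\mu(y)dy\,F(dz).$$
Fix $z\neq0$. On the one hand, $DH(x,z)=H(x+\gamma(x)z)>0$. On the other hand, since $\gamma$ is continuous, positive and bounded, there is $y\neq x$ with $y+\gamma(y)z=x$. At this point $DH(y,z)=-H(y)<0$. So the continuous function $DH(\cdot,z)$ is not constant. As $\mu>0$, the inner integral is positive for every $z\neq0$, and $V_2<V_K$.

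The martingale $X_t-X_0-\int_0^tb(X_s)ds$ has predictable bracket at most $Ct$, and $\E_y[\tau]<\infty$. Optional stopping thus gives $|y-x|\le c_0H(y)$. By Fatou's lemma, $\bar DH(z)\to\infty$ as $|z|\to\infty$. Hence $V_1<V_2$ when $F$ has unbounded support.

\vskip5pt
{\it Step 2} We compare with $V_0$, which we may suppose finite. By Theorem \ref{T1}, $H(x)=0$ and Fubini's theorem,
$$V_K=2\mu(x)^2\mu(H)=2\mu(x)^2\int_\R H'(y)\big({\bf 1}_{\{y>x\}}-\Phi(y)\big)dy.$$
The Cauchy--Schwarz inequality with weight $a^2\mu$ gives $V_K^2\le V_1V_0$. Since $V_1<V_K$, this also gives $V_K<V_0$, and (i) is proved.

\vskip5pt
{\it Step 3} We compute $H$ and $\mu$ in the example (ii). The total mass of $F$ is $\iota=(q-1)\eta^2/2$. Also, $\int z^2F(dz)=q-1$ and $\int z^4F(dz)=O(\eta^{-2})$. Write
$$E_r(y)=e^{-r|y|},\qquad\Psi(r)=\frac12+\frac\iota{\eta^2-r^2}.$$
For positive $r\neq\eta$ we have $\frac\eta2E_\eta*E_r=(\eta^2E_r-\eta rE_\eta)/(\eta^2-r^2)$. With $L^*f=\frac12f''-(bf)'+Jf$, a direct computation gives
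\begin{align*}
L|y|&=\delta_0-1+\frac\iota\eta E_\eta,\\
LE_r&=r\big(r\Psi(r)+1\big)E_r-\frac{\iota\eta r}{\eta^2-r^2}E_\eta-r\delta_0,\\
L^*E_r&=r\big(r\Psi(r)-1\big)E_r-\frac{\iota\eta r}{\eta^2-r^2}E_\eta+(2-r)\delta_0.
\end{align*}
By the intermediate value theorem, there are $r>\eta$ with $r\Psi(r)=-1$, and $0<p_1<\eta<p_2$ with $p_l\Psi(p_l)=1$. As $\eta\to\infty$ we have $\Psi(r)\to0$, so $r^2/\eta^2\to q$. Since $\Psi\ge q/2$ on $(0,\eta)$, we have $p_1\le2/q$, and then $p_1\to2/q$.

Let $A=(r^2-\eta^2)/(\eta^2r)$ and $f=|y|+A(1-E_r)$. The terms in $E_\eta$ cancel, and $Lf=(1+Ar)\delta_0-1$. Propositions \ref{poisson}(c) and \ref{hit} give
$$\mu(0)=\frac1{1+Ar},\qquad H(y)=|y|+A\big(1-e^{-r|y|}\big).$$
Here $Ar\to q-1$ and $A\to0$.

The coefficients of $E_\eta$ in $L^*E_{p_1}$ and $L^*E_{p_2}$ have opposite signs. So there is a probability density $\mu^\circ=C_1E_{p_1}+C_2E_{p_2}$, with $C_1,C_2>0$, such that $L^*\mu^\circ$ is a multiple of $\delta_0$. The measure $L^*\mu^\circ$ has total mass zero, hence it vanishes. We may take $\epsilon<p_1$ in Section \ref{S3}. Integration by parts then gives $\int\mu^\circ LUg\,dy=0$ for every bounded $g$, that is, $\mu^\circ=\mu$. In particular, $\mu$ is even, and
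$$\mu\le\mu(0)\le1,\qquad|{\bf 1}_{\{y>0\}}-\Phi(y)|\le\mu(y)/p_1.$$

\vskip5pt
{\it Step 4} We let $\eta\to\infty$. First,
$$V_1/\mu(0)^2=\mu\big((1+ArE_r)^2\big)=1+O(1/r)\to1.$$
The function $\bar DH=H*\mu-\mu(H)$ is even and vanishes at $0$. Its second derivative is bounded by $\|H''\|_1\|\mu\|_\infty\le2+4Ar$. Hence $(V_2-V_1)/\mu(0)^2=O(\int z^4F(dz))\to0$.

Next, $L(y^2)=q-2|y|$ has mean zero under $\mu$. Therefore
$$V_K/\mu(0)^2=2\mu(H)=q+O(A)\to q.$$
Finally, $V_K^2/V_1\le V_0\le4\mu(0)^2/p_1^2$, and so $V_0/\mu(0)^2\to q^2$. \qed

\subsection{Proof of Proposition \ref{pilot}}\label{S45}

Put $n=k^4$, $H^{(n)}(y)=\E_y[\tau\wedge n]$ and
$$\bar H_j=\frac{\mu({\bf 1}_{I_j}H^{(n)})}{\mu({\bf 1}_{I_j})}.$$
Let $\mathcal N_j$ and $\mathcal D_j$ be the numerator and the denominator of $\hat H_j$. By the Markov property, $\bar H_j=\E[\mathcal N_j]/\E[\mathcal D_j]$. Since $\mathcal N_j=\hat H_j\mathcal D_j$ and $0\le\hat H_j\le n$,
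$$|\hat H_j-\bar H_j|\le\frac{|\mathcal N_j-\E[\mathcal N_j]|+n|\mathcal D_j-\E[\mathcal D_j]|}{T'\mu({\bf 1}_{I_j})}.$$

The variable $Y_s={\bf 1}_{I_j}(X_s)(\tau_s\wedge n-H^{(n)}(X_s))$ is bounded by $n$. It is determined by the path up to time $s+n$, and it is centred given the past at time $s$. Thus $\E[Y_sY_t]=0$ for $|t-s|>n$, and $\int_0^{T'}Y_sds$ has second moment at most $2n^3T$. We combine this with \eqref{mom}, applied to ${\bf 1}_{I_j}H^{(n)}$ and to ${\bf 1}_{I_j}$. It follows that the numerator in the last display has $L^2$ norm at most $Cn^{3/2}\sqrt T$. By Proposition \ref{poisson}, $\mu({\bf 1}_{I_j})\ge k^{-1}e^{-Ck}=T^{-o(1)}$. Hence
$$\|\hat H_j-\bar H_j\|_{L^2}\le T^{-1/2+o(1)}$$
uniformly in $j$. As $|\hat H_j-\bar H_j|\le n$, the $L^4$ bound follows.

For the second claim, let $H_j^\circ=\mu({\bf 1}_{I_j}H)/\mu({\bf 1}_{I_j})$ and $H^\circ=\sum_jH_j^\circ e_j$. By \eqref{trunc}, the derivative of $\bar H-H^\circ$ is bounded by $Ckn^{-1/2}w^{3/2}$. It vanishes outside an interval of length $2k$. Hence
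$$|\bar H-H^\circ|_*^2\le Ck^3/n=C/k.$$

It remains to compare $H^\circ$ with $H$. As $|H'|\le Cw$, we also have $|(H^\circ)'|\le Cw$. So the contribution of $\{|y|>r\}$ to $|H^\circ-H|_*^2$ is at most $Ce^{-\epsilon r}$. For fixed $r$, the density $\mu$ is Lipschitz and bounded below on $[-r-2,r+2]$, uniformly on $\Theta$. On each $I_j$ contained in this interval,
$$\frac{\mu(y)}{\mu({\bf 1}_{I_j})}=k\big(1+O(1/k)\big),\qquad H(y)-H(y_j)=O(1/k),$$
and therefore $H_j^\circ=k\int_{I_j}H+O(k^{-2})$. Up to an error $O(1/k)$, the slope $k(H^\circ_{j+1}-H^\circ_j)$ is then an average of $H'$ over $I_j\cup I_{j+1}$. Thus
$$|(H^\circ)'(y)-H'(y)|\le|H''|(I_j\cup I_{j+1})+O(1/k),\qquad y_j<y<y_{j+1}.$$
Since $\|H''\|\le C$, summing over $j$ gives $\int_{-r}^r|(H^\circ)'-H'|dy=O(1/k)$, uniformly on $\Theta$. Both derivatives are bounded by $Cw(r)$ on $[-r,r]$, so the contribution of this interval to $|H^\circ-H|_*^2$ is $O(1/k)$ as well. Letting $T\to\infty$ and then $r\to\infty$ completes the proof. \qed

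\begin{thebibliography}{99}

\bibitem{AS} C. Aeckerle-Willems and C. Strauch. Sup-norm adaptive simultaneous drift estimation for ergodic diffusions. arXiv:1808.10660.

\bibitem{A} C. Amorino. Rate of estimation for the stationary distribution of jump-processes over anisotropic H\"older classes. arXiv:2011.11994.

\bibitem{AG} C. Amorino and A. Gloter. Invariant density adaptive estimation for ergodic jump diffusion processes over anisotropic classes. arXiv:2001.07422.

\bibitem{AG2} C. Amorino and A. Gloter. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic H\"older classes. arXiv:2110.02774.

\bibitem{AN} C. Amorino and E. Nualart. Optimal convergence rates for the invariant density estimation of jump-diffusion processes. arXiv:2101.08548.

\bibitem{Ap} D. Applebaum. {\it L\'evy Processes and Stochastic Calculus}, 2nd edition. Cambridge University Press, 2009.

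\bibitem{BO} A. Behme and D. Oechsler. Invariant measures of L\'evy-type operators and their associated Markov processes. {\it Electron. J. Probab.} 29 (2024).

\bibitem{CL} J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. {\it Stochastic Process. Appl.} 21 (1986), 179--193.

\bibitem{DST} N. Dexheimer, C. Strauch and L. Trottner. Mixing it up: a general framework for Markovian statistics. arXiv:2011.00308.

\bibitem{GW} P. E. Greenwood and W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. {\it Ann. Statist.} 23 (1995), 132--143.

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In {\it Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{HG} S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. {\it Math. Oper. Res.} 27 (2002), 253--271.

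\bibitem{HMW} L.-J. Huang, Y.-H. Mao and T. Wang. Variational principles for asymptotic variance of general Markov processes. arXiv:2106.00324.

\bibitem{HNW} C.-R. Hwang, R. Normand and S.-J. Wu. Variance reduction for diffusions. arXiv:1406.4657.

\bibitem{JS} J. Jacod and A. N. Shiryaev. {\it Limit Theorems for Stochastic Processes}, 2nd edition. Springer, 2003.

\bibitem{KSW} M. Kessler, A. Schick and W. Wefelmeyer. The information in the marginal law of a Markov chain. {\it Bernoulli} 7 (2001), 243--266.

\bibitem{KMS} V. Knopova, Y. Mokanu and R. L. Schilling. Invariant measures of L\'evy-driven stochastic differential equations. arXiv:2606.25336.

\bibitem{Kou} S. G. Kou. A jump-diffusion model for option pricing. {\it Management Sci.} 48 (2002), 1086--1101.

\bibitem{K98} Yu. A. Kutoyants. Efficient density estimation for ergodic diffusion processes. {\it Stat. Inference Stoch. Process.} 1 (1998), 131--155.

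\bibitem{K04} Yu. A. Kutoyants. {\it Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

\bibitem{P} P. E. Protter. {\it Stochastic Integration and Differential Equations}, 2nd edition. Springer, 2005.

\bibitem{SW} A. Schick and W. Wefelmeyer. Estimating invariant laws of linear processes by U-statistics. {\it Ann. Statist.} 32 (2004), 603--632.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. {\it Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
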